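# DOUBLING SUBSETS AND TREEWIDTH OF METRICS WITH BOUNDED GLOBAL GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Gupta [*SIAM J. Comput.*, 41 (2012), pp. 587–617] introduced the correlation dimension of a finite metric as a relaxation of doubling dimension that tolerates small dense regions. We determine how large a doubling subset a metric of bounded correlation dimension must contain. For fixed integers $k\ge1$ and $\lambda\ge2$, every $n$-point metric of correlation dimension at most $k$ has a subset of size $\Omega(\lambda^{\alpha(n)})$ with doubling constant at most $\lambda$, where $\alpha$ is the inverse Ackermann function. This is tight, even for ultrametrics of correlation dimension 1. For polynomial aspect ratio the guarantee rises to $\Omega((\log n/\log\log n)^{\log_2\lambda})$, and for $k\ge22$ the exponent $\log_2\lambda$ is the best that holds for all polynomial aspect ratios. We also give the sharp forms of two theorems of Chan and Gupta. For every fixed integer $k\ge 1$ and fixed distortion greater than 1, the worst-case treewidth needed for probabilistic embeddings is $\Theta(\sqrt n\,(\log n)^{k/2})$. The best constant in their inequality $\dim_C\le9\dim_D$ is 2.

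**Key words.** global notion of dimension, doubling metrics, metric Ramsey theory, inverse Ackermann function, treewidth

## 1. Introduction

This paper measures how far a metric with bounded *correlation dimension* can be from a doubling metric. For a finite metric $M=(V,d)$ and $N\subseteq V$, let

$$F_N(r)=|\{(x,y)\in N\times N: d(x,y)\le r\}|.$$

Chan and Gupta [CG12] define $\dim_C(M)$ as the least $k$ such that $F_N(2r)\le2^kF_N(r)$ for every net $N$ of $M$ and every $r>0$. They prove that $\dim_C$ is at most nine times the doubling dimension $\dim_D$. For bounded $\dim_C$ they obtain sparse spanners, embeddings into graphs of treewidth $\tilde O(\sqrt n)$, and a subexponential approximation scheme for the traveling salesman problem (TSP).

The examples that motivate the definition are a path or a grid with a dense piece of about $\sqrt n$ points attached. Deleting the dense piece leaves a doubling metric. Chan and Gupta note that general instances are less simple. Indeed, in their lower bound example for spanners, doubling subsets have only $O(\sqrt n)$ points. One might still expect a partial converse to their inequality: if the average growth is bounded at every scale and in every net, then some reasonably large subset should be doubling.

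We show that such a converse holds, but barely. The guaranteed size of a doubling subset tends to infinity, at a rate governed by the inverse Ackermann function.

### 1.1. Our results and techniques

Logarithms are to base 2. A set is *$\lambda$-doubling* if, as a metric in its own right, it has doubling constant at most $\lambda$. The function $\alpha(n,\lambda)$ is a two-parameter inverse Ackermann function, defined in section 2.3. For fixed $\lambda$ it equals $\alpha(n)-O(1)$. Throughout, $k\ge1$, $\lambda\ge2$ and $n\ge2$ are integers.

**THEOREM 1.1 (doubling subsets).**

(a) *There is an $n$-point ultrametric of correlation dimension 1 in which every $\lambda$-doubling subset has $O(\lambda^{\alpha(n,\lambda)+2})$ points.*

(b) *Every $n$-point metric of correlation dimension at most $k$ has a $\lambda$-doubling subset with at least $\lambda^{\alpha(n,\lambda)-16k-5}$ points.*

For fixed $k$ and $\lambda$, the guaranteed size is therefore $\Theta(\lambda^{\alpha(n)})$. The dimension in (a) is the smallest possible for a metric with two or more points. The construction also yields an ultrametric of correlation dimension 1 in which *every* subset $S$ of at least $C(\log^*n)^2$ points has doubling dimension $\Omega(\log|S|)$, where $C$ is an absolute constant (Corollary 3.2).

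The construction uses very many distance scales. Restricting their number changes the answer, though it remains far below any power of $n$.

**THEOREM 1.2 (polynomial aspect ratio).**

(a) *For every $0<\delta\le1$ and infinitely many $n$, there is an $n$-point ultrametric with correlation dimension at most 22 and aspect ratio $n^{O(1/\delta)}$ in which, for every $\lambda$, each $\lambda$-doubling subset has at most $(\log n)^{(1+\delta)\log\lambda}$ points.*

(b) *Every $n$-point metric with correlation dimension at most $k$ and aspect ratio $\Delta$ has a $\lambda$-doubling subset of size at least*

$$\left(\frac{\log n}{5k+2\log(\lambda\log(2\Delta))}\right)^{\log\lambda}.$$

Next we consider embeddings. For expected distortion $1+\varepsilon$, Chan and Gupta achieve treewidth $(\varepsilon^{-1}\log n)^{O(k)}\sqrt n$, and they observe that order $\sqrt n$ is necessary. We show that the polylogarithmic factor is necessary too, and we find its exponent.

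**THEOREM 1.3 (optimal treewidth).**

(a) *For $0<\varepsilon\le1$, every $n$-point metric of correlation dimension at most $k$ embeds with expected distortion $1+\varepsilon$ into a distribution of dominating graphs of treewidth $O(\varepsilon^{-1}\log n)^{k/2}\sqrt n$.*

(b) *Fix $k$ and $D\ge1$. For all large $n$ there is an $n$-point metric of correlation dimension at most $k$ for which expected distortion $D$ requires treewidth $\Omega(\sqrt n\,(\log n)^{k/2})$, even if the graphs may have additional vertices.*

Finally, a short argument gives the best constant relating the two dimensions.

**THEOREM 1.4 (the constant is two).** *Every finite metric satisfies $\dim_C\le2\dim_D$, and 2 cannot be replaced by a smaller constant.*

The examples for Theorems 1.1 and 1.2 are trees of small height, since such trees have only small doubling subsets. We grow them from coarse scales to fine ones. Once $P$ points have been created, they hide a new node of degree about $\sqrt P$ in the sums $F_N$. If the tree is grown depth first, each finished subtree raises the degrees allowed in the next one, and this feedback gives Ackermann growth. The difficulty is that a node must remain hidden in all finer nets, after it has acquired many descendants. We handle this by making sibling subtrees grow geometrically in size.

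Theorem 1.1(b) shows that the same recursion is present in every metric of bounded correlation dimension. For Theorem 1.3(b), we hide an expander behind ultrametrics that grow at exactly the permitted rate, one for each scale of net.

### 1.2. Related work

The closest earlier work is [CG12]. In particular, the device of adding points to mask a jump in $F_N$ comes from the examples and the hardness reduction there. Le [Le20] later studied subset spanners in these metrics. For doubling metrics, Talwar [Tal04] gave the portal-based embedding into small treewidth that section 6.1 adapts, and Bartal, Gottlieb, and Krauthgamer [BGK16] gave a polynomial-time approximation scheme for TSP. The treewidth lower bound in [CG12] relies on Carroll and Goel [CG08].

The search for large structured subsets of a metric goes back to Bourgain, Figiel, and Milman [BFM86], and was developed by Bartal, Linial, Mendel, and Naor [BLMN05a]. The dichotomies in [BLMN05b] find a large subset that is either nearly equilateral or close to a lacunary space or a binary hierarchical tree. We use the latter kinds of sets as building blocks, and we bound subsets of trees level by level as they do. Their dichotomies alone give no doubling subset here, because bounded correlation dimension allows equilateral sets of size $\sqrt n$. Gottlieb and Krauthgamer [GK13] study the algorithmic problem of finding a largest subset of prescribed doubling dimension.

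Double inductions leading to $\alpha(n)$ are familiar from set union [Tar75] and Davenport–Schinzel sequences [ASS89]. The inequality in Theorem 1.4 is a metric counterpart of the 123 theorem of Alon and Yuster [AY95] and of its extension to groups by Li and Madiman [LM16].

## 2. Correlation dimension: Definitions and basic bounds

We write $\mathbf B(x,r)$ for the closed ball. An *$r$-packing* is a set whose distinct points are more than $r$ apart. An *$r$-net* is an $r$-packing such that every point of $V$ is within $r$ of it; equivalently, it is a maximal $r$-packing. A *net* is an $r$-net for some $r$.

The *doubling constant* is the least $\lambda$ such that each ball is covered by $\lambda$ balls of half its radius, and $\dim_D$ is its logarithm. The *aspect ratio* is the diameter divided by the least positive distance.

A metric with at least two points has $\dim_C\ge1$. To see this, extend a diametral pair to a net $N$ at a scale $r$ just below the diameter. Then $F_N(2r)/F_N(r)=|N|\ge2$.

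### 2.1. Packings

Put $K=2^k$, and let $P(r)$ be the largest size of an $r$-packing. Note that $P(r)$ balls of radius $r$ cover $V$.

**LEMMA 2.1.** *Suppose $\dim_C(M)\le k$.*

(a) *If $S$ is an $r$-packing and $j\ge0$ is an integer, then $F_S(2^jr)\le K^jP(r)\le K^jn$.*

(b) *For every $r>0$, $P(r/2)\le K^2P(r)$.*

*Proof.* For (a), extend $S$ to an $r$-net $N$. Then $F_S(2^jr)\le F_N(2^jr)\le K^jF_N(r)=K^j|N|$.

For (b), a largest $(r/2)$-packing $S$ can be divided into at most $P(r)$ parts of diameter at most $2r$. By Cauchy–Schwarz and (a), $|S|^2/P(r)\le F_S(2r)\le K^2|S|$. ∎

### 2.2. The best constant relating the two dimensions

*Proof of Theorem 1.4.* Let $M$ have doubling constant $\lambda$, let $N\subseteq V$, and put $b(x)=|\mathbf B(x,r)\cap N|$. If $Q\subseteq N$ has diameter at most $r$, then $b(y)\ge|Q|$ for each $y\in Q$, so $\sum_{y\in Q}1/b(y)\le1$. Every ball of radius $2r$ is covered by $\lambda^2$ sets of diameter at most $r$. Using $2\le b(x)/b(y)+b(y)/b(x)$ and symmetry, we get

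$$F_N(2r)\le\sum_{x\in N}b(x)\sum_{y\in N\cap\mathbf B(x,2r)}\frac1{b(y)}\le\lambda^2F_N(r).$$

For tightness, take $\lambda\ge3$ disjoint stars with $\lambda-1$ leaves each. Put adjacent vertices at distance 1 and all other pairs at distance 2. A ball of radius less than 2 has at most $\lambda$ points, and the $\lambda$ unit balls around the centers cover everything. Hence $\dim_D\le\log\lambda$. The leaves form a 1-net $N$ with $F_N(2)/F_N(1)=\lambda(\lambda-1)$, so $\dim_C/\dim_D\to2$ as $\lambda\to\infty$. ∎

### 2.3. Ackermann functions

For integers $x\ge2$, define

$$A_1(x)=2x,\qquad A_{h+1}(x)=A_h^{(x)}(x),$$

where the superscript denotes iteration. These functions increase in both $h$ and $x$, and $A_2(x)=x2^x$. The definition and an induction on $h$ give

$$A_{h+1}(x)\ge A_h(A_h(x)),\qquad A_h(x)\ge x^h.\tag{2.1}$$

Let $\alpha(n,\lambda)=\min\{h\ge1:A_h(\lambda)\ge n\}$ and $\alpha(n)=\alpha(n,2)$. By (2.1), $A_{h+1}(2)\ge A_h(\lambda)$ whenever $h\ge\log\lambda$. Thus $0\le\alpha(n)-\alpha(n,\lambda)=O(1)$ for fixed $\lambda$.

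## 3. A metric with no large doubling subset

Theorem 1.1(a) is the case $p=\lambda$ of the following statement.

**THEOREM 3.1.** *For all integers $n,p\ge2$, there is an $n$-point ultrametric of correlation dimension 1 in which, for every $\lambda$, each $\lambda$-doubling subset has $O(p^2+\lambda^{\alpha(n,p)+2})$ points. The implied constant is absolute.*

For $p=\max\{2,\log^*n\}$ we have $\alpha(n,p)\le3$, which gives the next corollary.

**COROLLARY 3.2.** *There is an absolute constant $C$ and, for every $n$, an $n$-point ultrametric of correlation dimension 1 in which each subset $S$ with $|S|\ge C(\log^*n)^2$ has doubling dimension at least $\frac15\log|S|-O(1)$.*

### 3.1. Scheduled trees

A *scheduled tree* is a rooted tree $T$ in which each internal node $v$ has an integer time $\tau(v)$, strictly increasing along paths from the root. We say that $v$ *splits* at time $\tau(v)$. The leaves, whose number we denote by $|T|$, carry the ultrametric $d(x,y)=2^{-\tau(\operatorname{lca}(x,y))}$ for $x\ne y$.

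Start with the root, and replace each node by its children when it splits. Let $T_t$ be the set of nodes present after all splits at times at most $t$. For $s\le t$ and $v\in T_s$, the *mass* $m_t(v)$ is the number of nodes of $T_t$ in the subtree of $v$. Define

$$F(s,t)=\sum_{v\in T_s}m_t(v)^2,\qquad J(s,t)=F(s-1,t)-F(s,t).$$

The function $F$ is nonincreasing in $s$ and nondecreasing in $t$, and $F(t,t)=|T_t|$. The *jump* $J(s,t)$ is at most $\sum_{\tau(v)=s}m_t(v)^2$. If all nodes splitting at time $s$ have two children, then $J(s,t)\le F(s,t)$, because $(a+b)^2\le2(a^2+b^2)$.

**LEMMA 3.3.**

(a) *If $J(s,t)\le C\,F(s,t)$ for all $s\le t$, then the leaves have correlation dimension at most $\log(C+1)$.*

(b) *A $\lambda$-doubling set of leaves meets at most $\lambda$ child subtrees of any node. Hence it has at most $\lambda^h$ points in any subtree of height $h$.*

*Proof.* For $r\in[2^{-t-1},2^{-t})$, the balls of radius $r$ are the leaf sets of the nodes of $T_t$. An $r$-net $N$ therefore consists of one leaf below each such node. For $\rho\in[2^{-s-1},2^{-s})$ we get $F_N(\rho)=F(\min\{s,t\},t)$. Doubling $\rho$ lowers $s$ by one, which proves (a).

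For (b), the points of the set below a node $v$, if any, form a ball of radius $2^{-\tau(v)}$ in that set. A ball of half this radius meets at most one child subtree of $v$. ∎

### 3.2. The recursive construction

Call a scheduled tree *sequential* if no two nodes split at the same time. Put $c=73$.

**LEMMA 3.4.** *For all $h\ge1$ and $p\ge2$, there is a sequential tree $X_h(p)$ of height $h+2$ with at least $A_h(p)^2$ leaves, such that*

$$m_t(v)^2\le c\,(F(s,t)+p^2)\quad\text{whenever }s=\tau(v)\le t.\tag{3.1}$$

*Proof.* We use induction on $h$. A subtree is *finished* once all its internal nodes have split.

*Construction of $X_1(p)$.* Choose $\ell$ with $2p\le2^\ell<4p$. The root has children $g_1,\dots,g_\ell$. The node $g_i$ has $2^i$ children, each of which has $2p$ leaves as children. There are at least $2^\ell\cdot2p\ge A_1(p)^2$ leaves. The nodes split one at a time, in this order:

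1. the root;
2. $g_\ell,g_{\ell-1},\dots,g_1$;
3. the children of $g_1$, then those of $g_2$, and so on up to $g_\ell$.

We check (3.1). The mass of $v$ is at most $4p$ if $v$ has depth 2, if $v=g_1$, or if $v=g_i$ and none of its children has split by time $t$.

Suppose $v=g_i$ with $i\ge2$, and one of its children has split by time $t$. Steps 2 and 3 run in opposite orders, so $g_{i-1}$ belongs to $T_s$ and is finished at time $t$. Hence $m_t(g_i)^2\le4m_t(g_{i-1})^2\le4F(s,t)$.

Finally, let $v$ be the root and put $\mu=\max_im_t(g_i)$, so that $\mu^2\le F(s,t)$. The finished children have total mass at most $2\mu$. Among the others, all but at most one satisfy $m_t(g_i)\le2^i$. Thus $m_t(v)\le3\mu+8p$, and Cauchy–Schwarz gives $m_t(v)^2\le73(\mu^2+p^2)$.

*Construction of $X_{h+1}(p)$.* Put $p_1=p$ and $p_{i+1}=\lfloor\sqrt{|X_h(p_i)|}\rfloor$. The root has the $p$ child subtrees $X_h(p_1),\dots,X_h(p_p)$. The root splits first, and then the subtrees run their schedules one after another, in this order. Since $p_{i+1}\ge A_h(p_i)$, the last subtree has at least $A_h^{(p)}(p)^2=A_{h+1}(p)^2$ leaves.

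For a node in the first subtree, (3.1) is inherited. When a node in the $i$th subtree splits, with $i\ge2$, the preceding subtree is finished. Its leaves contribute at least $p_i^2$ to $F(s,t)$, so the induction hypothesis gives $m_t(v)^2\le cF(s,t)$.

It remains to treat the root. Since $p_{i+1}\ge4$,

$$|X_h(p_{i+1})|\ge4p_{i+1}^2\ge2(p_{i+1}+1)^2>2|X_h(p_i)|.$$

Let $\mu$ be the largest mass of a child at time $t$. The finished children have total mass at most $2\mu$, at most one child is in progress, and the rest have mass 1. So the root has mass at most $3\mu+p$, and (3.1) follows as before. ∎

### 3.3. Lowering the dimension to one

*Proof of Theorem 3.1.* Let $h=\alpha(n,p)$. Form a sequential tree $T$ whose root has two child subtrees: a binary tree with $p^2$ leaves, which runs first, and $X_h(p)$, which runs second. The binary tree absorbs the term $p^2$ in (3.1). So every internal node of $T$ satisfies

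$$m_t(v)^2\le cF(s,t)\quad\text{whenever }s=\tau(v)\le t.\tag{3.2}$$

We first show that one further split changes $F$ by a bounded factor. Suppose the node splitting at time $t$ has $a$ children, and let $N=|T_{t-1}|$. By (3.2), $a^2\le c(N+a)$, so $a\le2c\sqrt N$. For $s\le t-1$, this split increases one coordinate of the vector $(m_{t-1}(v))_{v\in T_s}$ by $a-1$. As $F(s,t-1)\ge N$, the Euclidean triangle inequality gives

$$F(s,t)\le c'F(s,t-1),\qquad c'=(2c+1)^2.\tag{3.3}$$

Let $R$ be the least power of two with $R\ge4cc'$. Take copies $0,\dots,R-1$ of $T$, and let copy $i$ split its node $v$ at time $R\tau(v)+i$. Place their roots at the leaves of a complete binary tree whose nodes all split earlier. Call the result $U$, and write $F^U$ for its function $F$.

Consider the split of $v$ in copy $i$ at time $s'=Rs+i$, and a time $t'=Rt+j\ge s'$ with $0\le j<R$. By (3.2), the squared mass of this node at time $t'$ is at most $cF(s,t)$. Each copy contributes to $F^U(s',t')$ a term $F(s'',t'')$ with $s''\in\{s-1,s\}$, $t''\in\{t-1,t\}$ and $s''\le t''$. By (3.3) and monotonicity, every such term is at least $F(s,t)/c'$. Thus, in $U$,

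$$m_{t'}(v)^2\le\frac{cc'}R\,F^U(s',t')\le\frac14F^U(s',t').\tag{3.4}$$

The splits outside the copies are binary. Hence $J\le F$ throughout $U$.

We now adjust the number of leaves, which is at least $n$. Cauchy–Schwarz gives $|U_t|^2/|U_{t-1}|\le F^U(t-1,t)\le2|U_t|$, so $|U_t|$ at most doubles in each step. Choose $t$ with $n/2\le|U_t|\le n$ and delete everything below $U_t$. At time $t+1$, split $n-|U_t|$ of the new leaves into two.

This last step at most doubles each mass and decreases none, so the factor $\frac14$ in (3.4) absorbs its effect on the splits inside the copies. All other splits are binary. By Lemma 3.3(a), the resulting $n$ points have correlation dimension 1. By Lemma 3.3(b), a $\lambda$-doubling subset has at most $2R(p^2+\lambda^{h+2})$ points. ∎

## 4. Finding a doubling subset

We now prove Theorem 1.1(b). The proof uses the correlation dimension only through Lemma 2.1(b). It therefore applies to any metric whose packing numbers grow by a bounded factor from one scale to the next.

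Call a family of nonempty sets *separated* if any two members satisfy

$$d(S,S')>2\max\{\operatorname{diam}S,\operatorname{diam}S'\}.$$

**LEMMA 4.1.**

(a) *The union of a separated family of at most $\lambda$ sets, each $\lambda$-doubling, is $\lambda$-doubling.*

(b) *If $0<d(x,y_{i+1})\le d(x,y_i)/6$ for all $i$, then $\{y_1,y_2,\dots\}$ is 2-doubling.*

*Proof.* (a) Consider a ball of radius $2r$ in the union. If it meets only one member, cover it within that member. Otherwise, every member that it meets is within $2r$ of another member, and so has diameter less than $r$. One ball of radius $r$ per member suffices.

(b) Put $\rho=d(x,y_i)$. The set $\{y_j:j>i\}$ has diameter at most $\rho/3$ and distance at least $5\rho/6$ from $y_i$. Apply (a), using downward induction on $i$. ∎

A *$j$-set* is a $\lambda$-doubling set of exactly $\lambda^j$ points. By Lemma 4.1(a), the union of $\lambda$ separated $j$-sets is a $(j+1)$-set.

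**LEMMA 4.2.** *Suppose $\dim_C(M)\le k$ and every $\lambda$-doubling subset has fewer than $\sigma$ points, where $\sigma$ is an integer. Put $B=3\sigma\lambda K^{16}$. For all $j\ge0$, $m\ge1$ and $r>0$, if $P(r)\ge A_{j+2}(Bm)$, then there is a separated family of $m$ $j$-sets whose union is an $r$-packing.*

*Proof.* For $j=0$, take singletons from an $r$-packing. Assume the claim for $j$, write $A=A_{j+2}$, and suppose $P(r)\ge A_{j+3}(Bm)$. Put $x_i=A^{(3i)}(Bm)$. Since $3m\sigma\le Bm$, we have $x_i\le P(r)$ for all $i\le m\sigma$.

*Finding sets at decreasing scales.* We choose scales $r_0,\dots,r_{m\sigma}$ from $\{r,2r,4r,\dots\}$ with $P(r_i)\le x_i$. For each $i\ge1$, we also find a $(j+1)$-set $S_i$ that is an $r_i$-packing of diameter at most $r_{i-1}/64$.

Start with any such scale $r_0\ge\operatorname{diam}V$. Given $r_{i-1}$, put $\rho=r_{i-1}/256$ and $m'=\lambda K^{16}x_{i-1}$. Eight applications of Lemma 2.1(b) give $m'\ge\lambda P(\rho)$. Moreover, $Bm'\le x_{i-1}^3\le A(x_{i-1})$. So $y=A(A(x_{i-1}))$ satisfies

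$$A(Bm')\le y\le x_i\le P(r).$$

Let $r_i$ be the largest scale in $\{r,2r,4r,\dots\}$ with $P(r_i)\ge y$. By Lemma 2.1(b), $P(r_i)\le K^2y\le A(y)=x_i$.

The induction hypothesis gives $m'$ separated $j$-sets whose union is an $r_i$-packing. Since $P(\rho)$ balls of radius $\rho$ cover $V$, some $\lambda$ of these sets meet the same ball. They are pairwise within distance $2\rho$, so each has diameter less than $\rho$. Their union $S_i$ has diameter at most $4\rho=r_{i-1}/64$, as required.

*Selecting a separated family.* Put $\delta_i=\operatorname{diam}S_i$. Then $\delta_i>r_i$, and hence $\delta_{i+1}<\delta_i/64$. Say that indices $i<i'$ *conflict* if $d(S_i,S_{i'})\le2\delta_i$.

Fix $i'$ and $z\in S_{i'}$. For each earlier index $i$ that conflicts with $i'$, the point $y_i\in S_i$ farthest from $z$ satisfies $\delta_i/2\le d(z,y_i)\le4\delta_i$. These distances decrease by factors of at least 8. By Lemma 4.1(b), the points $y_i$ form a 2-doubling set, so there are fewer than $\sigma$ of them.

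Greedy coloring thus divides the $m\sigma$ indices into at most $\sigma$ classes without conflicts. One class has at least $m$ members, and its sets are separated. Their union is an $r$-packing, because each $S_i$ is one and $\delta_i>r$. ∎

*Proof of Theorem 1.1(b).* Put $h=\alpha(n,\lambda)-16k-5$. We may assume $h\ge1$. Suppose that every $\lambda$-doubling subset has fewer than $\sigma=\lambda^h$ points. With $g=h+16k+3$, we have $B\le\lambda^g\le A_g(\lambda)$. Since $g+1=\alpha(n,\lambda)-1$, (2.1) gives

$$A_{h+2}(B)\le A_g(A_g(\lambda))\le A_{g+1}(\lambda)<n.$$

For small $r$ we have $P(r)=n$. Lemma 4.2 with $j=h$ and $m=1$ then gives a $\lambda$-doubling set of $\sigma$ points, a contradiction. ∎

## 5. Metrics of polynomial aspect ratio

### 5.1. Finding a larger subset

When there are few scales, many $j$-sets can be combined at a single scale. Each round then roughly squares the fraction of points that remain available as centers.

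*Proof of Theorem 1.2(b).* The positive distances lie in $L\le\log(2\Delta)$ intervals of the form $(R,2R]$. Put $Q=(\lambda L)^2K^5$. We construct radii $\rho_j$ and $8\rho_j$-packings $C_j$ such that

$$|C_j|\ge n/Q^{2^j-1},$$

and such that $\mathbf B(x,\rho_j)$ contains a $j$-set for each $x\in C_j$. These $j$-sets are automatically separated. Begin with $C_0=V$ and $\rho_0=0$.

Suppose $Q^{2^j}\le n$, so that $|C_j|\ge Q\ge\lambda$. For $x\in C_j$, let $R(x)$ be the least radius for which $\mathbf B(x,R(x))$ contains at least $\lambda$ points of $C_j$. Note that $R(x)>8\rho_j$. For some $R$, the set $C'=\{x\in C_j:R<R(x)\le2R\}$ has at least $|C_j|/L$ points.

Put $\rho_{j+1}=4R$. For $x\in C'$, the $j$-sets of $\lambda$ centers in $\mathbf B(x,2R)$ combine into a $(j+1)$-set inside $\mathbf B(x,\rho_{j+1})$.

Each ball $\mathbf B(x,R)$ with $x\in C'$ contains fewer than $\lambda$ points of $C'$. So $C'$ contains an $R$-packing $C''$ of size at least $|C'|/\lambda$. By Lemma 2.1(a), $F_{C''}(32R)\le K^5n$.

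Join two points of $C''$ when they are within distance $32R$. By Turán's theorem, a graph with $N$ vertices and average degree $\bar d$ has an independent set of size at least $N/(\bar d+1)$. We obtain a $32R$-packing $C_{j+1}\subseteq C''$ with

$$|C_{j+1}|\ge\frac{|C''|^2}{F_{C''}(32R)}\ge\frac{|C_j|^2}{Qn}\ge\frac n{Q^{2^{j+1}-1}}.$$

The process thus reaches an index $j$ with $2^j>\log n/\log Q$. A $j$-set then has $\lambda^j\ge(\log n/\log Q)^{\log\lambda}$ points. ∎

### 5.2. A nearly matching construction

We need a scheduled tree of height about $\log\log n$ that uses only $O(\log n)$ time steps. It consists of blocks of geometrically increasing size whose schedules overlap. The finished blocks hide the jumps of all the blocks still in progress.

Put $\gamma=\delta/4$, $\theta=(1-\gamma)/2$ and $q=\lceil14/\gamma\rceil$.

*The block $Y_\ell$.* The root has children $g_1,\dots,g_\ell$, and $g_i$ has $2^{2\ell-i}$ children. Put $a_1=6\ell$ and $a_2=4\ell$. For $j=2,3,\dots$, as long as $a_j>0$, set

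$$b_j=\min\{\ell,\lceil\theta a_j\rceil\},\qquad a_{j+1}=a_j-b_j,$$

and give every node of depth $j$ exactly $2^{b_j}$ children.

For $j\ge2$ there are at most $64^\ell2^{-a_j}$ nodes of depth $j$, and $64^\ell/2\le|Y_\ell|\le64^\ell$. At most four indices have $b_j=\ell$, and the others have $a_{j+1}\le\frac{1+\gamma}2a_j$. So the height is at most $(1+3\gamma)\log\ell+O(1)$.

*Its schedule.* The block uses consecutive time steps ending at time $q\ell$, grouped into phases.

1. Phase 1 splits the root and then $g_1,\dots,g_\ell$, one per step.
2. Phase $j\ge2$ has $b_j+1$ steps. In every group of siblings of depth $j$, these steps split the fractions $\frac12,\frac14,\dots,2^{-b_j},2^{-b_j}$ of the group.

The group sizes are divisible by $2^{b_j}$, because $\ell\ge b_2\ge b_3\ge\cdots$. Phases $j,j+1,\dots$ together take at most $2a_j$ steps. In particular, all the times are positive. Define

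$$E_\ell(s)=4\cdot64^\ell\cdot128^{s/q-\ell}.$$

**LEMMA 5.1.** *In $Y_\ell$, we have $J(s,t)\le4F(s,t)+E_\ell(s)$ for all $s\le t$. At any time $s\le q\ell$, the root has mass at most $1+E_\ell(s)$.*

*Proof.* Both claims are immediate unless $s$ lies in some phase $j$. In that case $q\ell-s\le2a_j$, so $\gamma a_j\ge7(\ell-s/q)$.

Let $s_0$ and $s_1$ be the first and last steps of the phase. Then $F(s_0-1,s_1)$ is at most $16^\ell$ if $j=1$, and at most $64^\ell2^{-a_j+2b_j}$ if $j\ge2$. In both cases,

$$F(s_0-1,s_1)\le4\cdot64^\ell2^{-\gamma a_j}\le E_\ell(s).$$

By monotonicity, this bounds the mass $F(s,s)$ of the root. It also bounds $J(s,t)$ when $t\le s_1$. It remains to show that $J(s,t)\le4F(s,t)$ for $t>s_1$.

Suppose $j\ge2$. Later phases treat all sibling groups alike, so the $N$ nodes of depth $j$ have a common mass $m$ at time $t$. If step $s$ splits a fraction $f$ of them, then $J(s,t)\le fNm^2$. For $s<s_1$, a fraction $f$ remains unsplit, so $F(s,t)\ge fNm^2$. For $s=s_1$, we have $f=2^{-b_j}$, and the same bound follows from Cauchy–Schwarz.

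Suppose $j=1$. By the same symmetry, $m_t(g_i)=2^{-i}m$ for some $m$ independent of $i$. The root has mass between $m/2$ and $m$. When the root or some $g_i$ with $i<\ell$ splits, the next node to split is present and has at least half its mass. After $g_\ell$ splits, at most $4^\ell$ nodes are present, so $F(s,t)\ge(m/2)^2/4^\ell=m_t(g_\ell)^2/4$. ∎

Let $Z(u)$ have a root that splits at time 0, with child subtrees $Y_1,\dots,Y_u$ scheduled as above. Put $C=2\cdot1152^2$.

**LEMMA 5.2.** *In $Z(u)$, we have $J(s,t)\le C(F(s,t)+u^2)$ for all $s\le t$.*

*Proof.* Splits occur only at times $0,\dots,qu$. Let $1\le s\le qu$ and $i=\lceil s/q\rceil$. The blocks with $\ell<i$ finish before time $s$, and

$$\sum_{\ell\ge i}E_\ell(s)\le\sum_{\ell\ge i}4\cdot64^\ell128^{i-\ell}\le8\cdot64^i.\tag{5.1}$$

Also $F(s,t)\ge64^i/128$. This is trivial for $i=1$, and otherwise the leaves of $Y_{i-1}$ supply it. Summing Lemma 5.1 over $\ell\ge i$ gives $J(s,t)\le1028F(s,t)$.

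Now let $s=0$. For $t=0$, the jump is at most $u^2$. Otherwise we may assume $t\le qu$, and we put $i=\lceil t/q\rceil$. By Lemma 5.1 and (5.1), the root has mass at most $u+9\cdot64^i$. As before, $F(0,t)\ge(64^i/128)^2$, now using the mass of the root of $Y_{i-1}$. So the squared mass of the root is at most $2u^2+CF(0,t)$. ∎

*Proof of Theorem 1.2(a).* For large $u$, put $u'=\lceil\log u\rceil$. Below a new root, place a balanced binary tree with $(u')^2$ leaves, the tree $Z(u')$, and the tree $Z(u)$. Split the root first, and then run the three schedules in this order.

The leaves of the binary tree absorb the term $(u')^2$ in Lemma 5.2 for $Z(u')$. The leaves of $Z(u')$ absorb the term $u^2$ for $Z(u)$, since $|Z(u')|\ge u^6/2\ge u^2$. At the new root, $J\le2F$. So $J\le CF$ everywhere, and the correlation dimension is at most $\log(C+1)<22$.

There are $n=\Theta(64^u)$ leaves and $O(qu)$ time steps, so the aspect ratio is $n^{O(1/\delta)}$. The height is at most $(1+3\gamma)\log u+O(1)$, which is at most $(1+\delta)\log\log n$ for large $u$. Lemma 3.3(b) completes the proof. ∎

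## 6. Embedding into small treewidth graphs

An embedding with *expected distortion $D$* is a distribution over weighted graphs $H$ whose vertex sets contain $V$. For all $x,y\in V$, we require that $d_H(x,y)\ge d(x,y)$ always and that $\mathbf E[d_H(x,y)]\le D\,d(x,y)$.

### 6.1. Upper bound for treewidth

We combine Talwar's portals [Tal04] with the following decomposition.

**FACT 6.1 (see [FRT04]).** *Every $n$-point metric has a random sequence of partitions $\mathcal P_i$, each refining the next and running from the singletons to $\{V\}$, with two properties. The clusters of $\mathcal P_i$ have diameter at most $2^i$. For $x\ne y$, the least level $i(x,y)$ at which they share a cluster satisfies $\mathbf E[2^{i(x,y)}]=O(\log n)\,d(x,y)$.*

*Proof of Theorem 1.3(a).* Let $\beta=\Theta(\varepsilon/\log n)$ be a sufficiently small power of $\frac12$. Working from the top, choose for each level-$i$ cluster $C$ a $\beta2^i$-net $U(C)$ of $C$ that includes the parent's net points lying in $C$. By Lemma 2.1(a),

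$$|U(C)|^2=F_{U(C)}(2^i)\le\beta^{-k}n.$$

Let the bag of $C$ consist of $U(C)$ and the net of its parent. Form $H$ by joining all pairs in each bag with edges of their true length. A point belongs to the nets of its clusters from some level downward, so the bags containing it are connected in the cluster tree. Hence $H$ has treewidth at most $2\beta^{-k/2}\sqrt n$.

Let $x_i$ be a nearest net point to $x$ in its level-$i$ cluster, so that $d(x,x_i)\le\beta2^i$. The walk $x,\dots,x_{i-1},x_i$ in $H$ has length at most $3\beta2^i$. At level $i=i(x,y)$, the points $x_i$ and $y_i$ share a bag. Thus $d_H(x,y)\le d(x,y)+8\beta2^{i(x,y)}$, and Fact 6.1 gives expected distortion $1+\varepsilon$. ∎

### 6.2. Lower bound for treewidth

Put $\kappa=100$. For every large even $\nu$, there is a $\kappa$-regular graph $G$ on $\nu$ vertices with second eigenvalue at most $\kappa/4$ [Fri08]. By the usual spectral bound, at least $\kappa|S|/2$ edges leave each set $S$ of at most $\nu/4$ vertices. Hence the shortest-path metric of $G$ satisfies

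$$\min\{\nu/4,\ 1.5^{\lfloor r\rfloor}\}\le|\mathbf B(x,r)|\le(\kappa+1)^r.\tag{6.1}$$

The next lemma is a standard separator argument.

**LEMMA 6.2.** *If $G$ embeds with expected distortion $D$ into graphs of treewidth $w$, then $w+1\ge\nu/(32(\kappa+1)^{8D})$.*

*Proof.* Some graph $H$ in the support gives the edges of $G$ average length at most $D$. At least three quarters of these edges then have $d_H$-length at most $4D$.

There is a set $Z$ of at most $4(w+1)$ vertices such that each component of $H-Z$ contains at most $\nu/4$ vertices of $G$. To find it, root a tree decomposition. Repeatedly take a lowest bag whose subtree holds more than $\nu/4$ remaining vertices of $G$, add the bag to $Z$, and discard the vertices of that subtree.

Partition $V(G)$ according to these components, with the vertices in $Z$ as singletons. By expansion, at least half the edges of $G$ join different parts. So at least $\kappa\nu/8$ edges have their ends joined in $H$ by a path of length at most $4D$ that meets $Z$.

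For $z\in Z$, the vertices of $G$ within $d_H$-distance $4D$ of $z$ are pairwise within $8D$ in $G$. By (6.1), they meet at most $\kappa(\kappa+1)^{8D}$ edges. Hence $|Z|\ge\nu/(8(\kappa+1)^{8D})$. ∎

Theorem 1.3(b) follows from Lemma 6.2 and the next lemma.

**LEMMA 6.3.** *For fixed $k$ and all large $n$, some $n$-point metric of correlation dimension at most $k$ contains such a graph $G$ isometrically, with $\nu=\Theta(\sqrt n\,(\log n)^{k/2})$.*

*Proof.* Let $I$ be the largest integer with $(\kappa+1)^{2^{I+1}}\le n^{1/4}$, so that $2^I=\Theta(\log n)$. The metric has the following components.

1. *Expander.* This is $G$, where $\nu$ is the largest even integer at most $\eta\sqrt{nK^I}$. The constant $\eta=\eta(k)>0$ is chosen below.
2. *Ultrametrics $B_0,\dots,B_I$.* Put $b_j=\lfloor\sqrt{n/(4K^{I-j})}\rfloor$. The positive distances in $B_j$ are $2^j,\dots,2^I$, and for $j\le i\le I$ every ball of radius $2^i$ has exactly $b_jK^{i-j}$ points. Thus $b_j|B_j|\le n/4$ and, for large $n$, $|B_j|\ge\frac14\sqrt{nK^{I-j}}$.
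3. *Singletons.* Each remaining point is its own component. For large $n$ there are at least $3n/4$ of them.

Number the components $1,2,\dots$, and put points of components $a<a'$ at distance $4^{a'}n$. This is a metric, because every component has diameter at most $n$.

Let $N$ be a $\rho$-net and let $r>0$. If $r\ge n$, being within distance $r$ is an equivalence relation, and passing to $2r$ merges at most two classes. So $F_N(2r)\le2F_N(r)$. If $2r\le\rho$, then $F_N(2r)=F_N(r)$.

We may therefore assume $\rho<2r<2n$. Then $N$ restricts to a $\rho$-net of each component, and pairs from different components are not counted. Define the *excess* of a component $X$ as

$$e(X)=F_{N\cap X}(2r)-KF_{N\cap X}(r).$$

We must show that the excesses sum to at most zero. The singletons contribute at most $-3n/4$.

*Case 1: $r<2^I$.* The set $N\cap B_j$ is either all of $B_j$ or consists of one point from each ball of some fixed radius. Doubling $r$ multiplies its ball sizes by at most $K$, except possibly when $r<2^j\le2r$. This exception occurs for at most one $j$, and then $e(B_j)\le b_j|B_j|\le n/4$. By (6.1), $e(G)\le\nu n^{1/4}\le n/2$. The total excess is at most zero.

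*Case 2: $r\ge2^I$.* Now $e(B_j)\le-|N\cap B_j|^2$ for every $j$, and $e(G)\le|N\cap G|^2$. Let $j\ge0$ be the least integer with $\rho<2^j$. The balls of radius $\rho/2$ around the points of $N\cap G$ are disjoint, and $\lfloor\rho/2\rfloor\ge2^{j-2}-1$. So (6.1) gives

$$|N\cap G|\le\max\{4,\ \nu\cdot1.5^{1-2^{j-2}}\}\le\max\left\{4,\ \tfrac14\sqrt{nK^{I-j}}\right\}.$$

The second inequality holds for all $j\ge0$ if $\eta$ is small enough, since $K^{j/2}1.5^{1-2^{j-2}}$ is bounded in terms of $k$.

If $j\le I$, then $B_j\subseteq N$ and $|N\cap G|\le|B_j|$, so $e(G)+e(B_j)\le0$. If $j>I$, then $e(G)\le n/16$ for large $n$, and the singletons compensate. ∎

## 7. Summary and conclusions

Bounded correlation dimension forces $\lambda$-doubling subsets of size $\Theta(\lambda^{\alpha(n)})$ for fixed $\lambda$, and only of polylogarithmic size when the aspect ratio is polynomial. Measured by the number of points, the doubling part of such a metric can therefore be negligible. We also found the exact order of the treewidth needed for probabilistic embeddings, for fixed integer dimension and fixed distortion greater than 1.

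Some quantitative questions remain. We do not know whether the dimension 22 in Theorem 1.2(a) can be lowered to 1, or the exact tradeoff for aspect ratios between the two regimes studied here. The optimal dependence of the treewidth on $\varepsilon$ is also left open.
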